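# A cascade proof of local ultimate boundedness for safety aware output-feedback model-based reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns while it operates a safety-critical system needs a stability proof that can be checked. Mahmud, Abudia, Nivison, Bell, and Kamalapurkar combined a barrier transformation, a state estimator, and an actor-critic learner for known second-order nonlinear systems. Their main theorem asserts local uniform ultimate boundedness under a rank condition, gain conditions, and the hypothesis that the transformed state and its estimate lie in a given ball. Its proof couples all errors through a converse Lyapunov function and a $5\times5$ matrix. In this paper, the closed loop is treated as a cascade, and the stated theorem is obtained from one cancellation in the weight dynamics. The ball hypothesis is then removed for small initial errors, assuming the rank condition, an observable cost, a continuously differentiable and radially unbounded value function, a sufficiently accurate basis, and sufficiently large actor and estimator gains. An example shows that the original gain conditions alone do not permit this removal.

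## I. Introduction

Online reinforcement learning changes a controller while the plant is running, so state constraints must hold during learning as well as after it. For box constraints, the change of coordinates of [2], brought to actor-critic control in [3], reduces safety to boundedness of a transformed state. Model-based reinforcement learning (MBRL) supplies the excitation needed for learning by evaluating the Bellman error (BE) at points that the plant need not visit [4].

Output-feedback MBRL is developed in [5] for unconstrained second-order systems and in [1] for constrained ones. Both analyses establish asymptotic stability of the optimal loop using the invariance principle and then invoke a converse Lyapunov theorem. The resulting function is added to Lyapunov functions for the learner and the estimator, and all cross terms are dominated at once. The linear version in [6] also uses a converse theorem and a joint matrix condition. The method in [7] treats a different controller, with a positive definite cost and projected actor weights.

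This paper starts from the observation that the update laws in [1] involve neither the state nor its estimate. The learner, the estimator, and the plant can therefore be analyzed one after another, with the following results.

1. Under the rank condition and one scalar gain inequality, the weights are ultimately bounded from every initial value (Theorem 1). This proves [1, Theorem 2] as stated, that is, with its hypothesis that the transformed state and its estimate lie in a given ball.
2. Under the standing assumptions of [1], confinement to the ball can be proved rather than assumed, provided the basis is accurate enough, the initial errors are small enough, and two gains are large enough (Theorem 2).
3. The gain conditions of [1] imply those of Theorem 2 if a comparison function left unspecified in [1] is chosen small enough (Corollary 1). For an arbitrary valid choice, they do not imply confinement (Section VIII).

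Neither theorem uses a converse Lyapunov theorem, the invariance principle, or a Lyapunov function for the whole loop.

Several ingredients are borrowed. The estimator energy and the cancellation built into the actor law come from [1], [4], [5]. The bounds on the least-squares gain follow [4], [8]. Taking the maximum of two Lyapunov functions is the small-gain construction of [9], and the use of quadratic dependence on the policy error parallels the analysis of policy iteration in [10]. Deriving decrease of a value function from the cost over a finite window is familiar from [11]. The exit-time argument is the usual one for high-gain output feedback [12].

## II. Problem Formulation

Consider the system

$$\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u, \tag{1}$$

where $x=[x_1;x_2]\in\mathbb R^{2n}$, $u\in\mathbb R^m$, only $x_1$ is measured, and $f$ and $g$ are known and locally Lipschitz. The state must remain in the box $\mathcal X:=\prod_{i,j}(a_{ij},A_{ij})$, where $a_{ij}<0<A_{ij}$. The term *plant* refers to (1) together with $\mathcal X$.

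A signal $Z$ is *locally uniformly ultimately bounded* (UUB) if there are $c,c'>0$ such that, for each $a<c$, the bound $\|Z(t_0)\|\le a$ implies $\|Z(t)\|\le c'$ for all $t\ge t_0+T_a$, with $c$, $c'$, and $T_a$ independent of $t_0$ [13]. The estimates below hold from any initial time with the same constants, so the initial time is written as $0$. Uniqueness of closed-loop solutions is not needed, since the results apply to every maximal solution.

Sections III–VI describe the controller of [1] and state one estimate for each stage of the cascade. Section VII contains the theorems, Section VIII contains the example, and the lemmas are proved in the Appendix.

## III. Barrier Transformation

Define $s=b(x)$ componentwise by

$$s_{ij}=b_{ij}(x_{ij}):=\log\frac{A_{ij}(a_{ij}-x_{ij})}{a_{ij}(A_{ij}-x_{ij})}.$$

Since $b_{ij}'>0$, the map $b:\mathcal X\to\mathbb R^{2n}$ is a smooth diffeomorphism, and $b(0)=0$. By the chain rule, $x$ solves (1) in $\mathcal X$ if and only if $s$ solves

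$$\dot s=F(s)+G(s)u, \tag{2}$$

where $F(s):=\nabla b(x)[x_2;f(x)]$ and $G(s):=\nabla b(x)[0;g(x)]$ are locally Lipschitz. If $s$ is bounded, then $x$ stays in a compact subset of $\mathcal X$.

The first block of (2) satisfies $\dot s_1=H(s)$ and $\ddot s_1=D(s,u)$, where

$$H_j:=b_{1j}'(x_{1j})x_{2j},\qquad D_j:=b_{1j}''(x_{1j})x_{2j}^2+b_{1j}'(x_{1j})\big(f(x)+g(x)u\big)_j. \tag{3}$$

The map $\Phi(s):=[s_1;H(s)]$ is injective and has a nonsingular Jacobian, so it is a diffeomorphism onto an open set. Throughout, $\mathbb B$ is the closed ball of a fixed radius $\chi>0$ about the origin of $\mathbb R^{2n}$.

## IV. State Estimation

Let $\hat s:=b(\hat x)$, $e:=s_1-\hat s_1$, and $r:=\dot e+\alpha e+\eta$. With positive gains $\alpha$, $k$, and $\beta_1$, the estimator of [1] is

$$\dot{\hat x}_1=\hat x_2,\qquad \dot{\hat x}_2=f(\hat x)+g(\hat x)u+\nu,\qquad \nu_j=\frac{\alpha^2e_j-(k+\alpha+\beta_1)\eta_j}{b_{1j}'(\hat x_{1j})}, \tag{4}$$

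$$\dot\eta=-\beta_1\eta-kr-\alpha\dot e. \tag{5}$$

The filter is implemented through the variable $\eta+(k+\alpha)e$, whose derivative does not contain $\dot e$.

## V. Error Bounds for the State Estimator

Let $y:=[\alpha e;r;\eta]$ and $d:=D(s,u)-D(\hat s,u)$. Since $\Phi(s)-\Phi(\hat s)=[e;\dot e]$ and $\dot e=r-\alpha e-\eta$,

$$\|\Phi(s)-\Phi(\hat s)\|\le c_\alpha\|y\|,\qquad c_\alpha:=2+1/\alpha. \tag{6}$$

**Lemma 1.** *Let $\beta_1>\alpha$ and $\lambda_e:=\min\{\alpha,k,\beta_1-\alpha\}$. If $\|d\|\le\bar d$ on $[0,t]$, then*

$$\|y(t)\|\le \exp(-\lambda_et/2)\,\|y(0)\|+\bar d/\sqrt{k\lambda_e}.$$

*Proof.* See Appendix A. ∎

## VI. Safe Model-Based Reinforcement Learning

The cost to be minimized subject to (2), over piecewise continuous inputs, is $\int_0^\infty\big(Q(s)+\|u\|_R^2\big)\,dt$. Here $Q\ge0$ is continuous, $R$ is symmetric positive definite (PD), and $\|u\|_R^2:=u^TRu$.

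**Assumption 1.** If $s$ solves (2) on $[0,1]$ with $u=0$ and $Q(s(t))\equiv0$, then $s\equiv0$.

The three alternatives of [1, Assumption 1], in the form in which they are used in the proof of [1, Theorem 1], imply Assumption 1. In the first two, $Q=0$ forces $x_1=0$, and then $x_2=\dot x_1\equiv0$. In the third, $Q=0$ forces $x_2=0$, so that $f(x)=\dot x_2\equiv0$, which that alternative permits only if $x_1=0$.

**Assumption 2.** An optimal control exists from every state, and the optimal value function $V^*$ is continuously differentiable and radially unbounded.

This is the hypothesis of [1, Theorem 1]. By dynamic programming [14, Chapter 5], such a value function satisfies the Hamilton-Jacobi-Bellman equation $\min_u\{\nabla V^*(F+Gu)+Q+\|u\|_R^2\}=0$. The minimizer is $u^*:=-\frac12R^{-1}G^T\nabla V^{*T}$. Completing the square shows that, for every input,

$$\dot V^*=-Q(s)-\|u\|_R^2+\|u-u^*(s)\|_R^2. \tag{7}$$

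### A. Stability under near-optimal feedback

**Lemma 2.** *Under Assumptions 1 and 2, $V^*$ is PD. Moreover, for each $\ell>0$ there is $\kappa(\ell)>0$ such that every solution of (2) with $s\in\mathbb B$ and $\|u-u^*(s)\|_R^2\le\kappa(\ell)$ on $[t,t+1]$ satisfies*

$$V^*(s(t+1))\le\max\{V^*(s(t))-\kappa(\ell),\ \ell\}.$$

*Proof.* See Appendix B. ∎

### B. Value function approximation

Write $V^*=W^T\sigma+\epsilon$, where $\sigma:\mathbb R^{2n}\to\mathbb R^L$ is continuously differentiable. Let the positive constants $\bar W$, $\bar\sigma$, and $\bar\epsilon$ bound $\|W\|$, $\|\nabla\sigma\|$, and $\|\nabla\epsilon\|$ on $\mathbb B$. The critic and actor weights are $\hat W_c$ and $\hat W_a$, with errors $\tilde W_c:=W-\hat W_c$ and $\tilde W_a:=W-\hat W_a$. The applied input is

$$u=-\tfrac12R^{-1}G(\hat s)^T\nabla\sigma(\hat s)^T\hat W_a. \tag{8}$$

### C. Bellman error

Fix $z^1,\dots,z^N\in\mathbb B$. With all functions of the state evaluated at $z^i$, let

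$$\Sigma_i:=\nabla\sigma\,GR^{-1}G^T\nabla\sigma^T,\qquad \omega_i:=\nabla\sigma\,F-\tfrac12\Sigma_i\hat W_a.$$

The extrapolated BE is $\hat\delta_i:=\omega_i^T\hat W_c+\frac14\hat W_a^T\Sigma_i\hat W_a+Q(z^i)$. Expanding the square shows that, for *every* $w\in\mathbb R^L$,

$$\hat\delta_i=-\omega_i^T(w-\hat W_c)+\zeta_i(w),\qquad \zeta_i(w):=\tfrac14(w-\hat W_a)^T\Sigma_i(w-\hat W_a)+\Delta_i(w), \tag{9}$$

where $\Delta_i(w):=w^T\nabla\sigma\,F-\frac14w^T\Sigma_iw+Q(z^i)$.

Two centers $w$ are used below. At $w=0$, $\Delta_i=Q(z^i)$. At $w=W$, the Hamilton-Jacobi-Bellman equation gives

$$\Delta_i(W)=-\nabla\epsilon\,(F+Gu^*)-\tfrac14\nabla\epsilon\,GR^{-1}G^T\nabla\epsilon^T.$$

Hence $\bar\Delta:=\max_i|\Delta_i(W)|$ is at most a constant multiple of $\bar\epsilon+\bar\epsilon^2$.

### D. Update laws for the actor and critic weights

Let $\rho_i:=1+\gamma\|\omega_i\|^2$ and $S:=\frac1N\sum_i\omega_i\omega_i^T/\rho_i^2$. With positive gains and a symmetric PD initial value $\Gamma(0)=\Gamma_0$, the update laws of [1] are

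$$\dot{\hat W}_c=-\frac{k_c}{N}\Gamma\sum_i\frac{\omega_i}{\rho_i}\hat\delta_i,\qquad \dot\Gamma=\beta\Gamma-k_c\Gamma S\Gamma, \tag{10}$$

$$\dot{\hat W}_a=-k_{a1}(\hat W_a-\hat W_c)-k_{a2}\hat W_a+\frac{k_c}{4N}\sum_i\Sigma_i\hat W_a\frac{\omega_i^T\hat W_c}{\rho_i}. \tag{11}$$

Neither $s$ nor $\hat s$ appears in (10)–(11). Note also that $\|\omega_i\|/\rho_i\le1/(2\sqrt\gamma)$. The following rank condition is [1, Assumption 2].

**Assumption 3.** There are $c_1>0$ and $T\ge0$ such that every solution of (10)–(11) under consideration satisfies $S(t)\ge c_1I$ at all $t\ge T$ in its interval of existence.

**Lemma 3.** *Under Assumption 3, $\underline\Gamma I\le\Gamma(t)\le\overline\Gamma I$, where*

$$1/\underline\Gamma:=\max\Big\{\|\Gamma_0^{-1}\|,\frac{k_c}{4\gamma\beta}\Big\},\qquad 1/\overline\Gamma:=\min\Big\{\frac{\exp(-\beta T)}{\|\Gamma_0\|},\frac{k_cc_1}{\beta}\Big\}.$$

*For every $w\in\mathbb R^L$, the vector $\xi:=w-\hat W_c$ satisfies*

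$$\frac{d}{dt}\,\xi^T\Gamma^{-1}\xi\le-\beta\,\xi^T\Gamma^{-1}\xi+\frac{k_c}{N}\sum_i\frac{2\zeta_i(w)\,\omega_i^T\xi-(\omega_i^T\xi)^2}{\rho_i}. \tag{12}$$

*Proof.* See Appendix C. ∎

As in [1], let $c_3>0$ satisfy $c_3I\le\frac{\beta}{2k_c}\Gamma^{-1}+\frac1{2N}\sum_i\omega_i\omega_i^T/\rho_i$ at all times. Such a constant exists by Lemma 3.

The next lemma is needed only for Theorem 2. Measure the weight errors by

$$q:=\max\{q_c,q_a\},\qquad q_c:=\big(\overline\Gamma\,\tilde W_c^T\Gamma^{-1}\tilde W_c\big)^{1/2}\ge\|\tilde W_c\|,\qquad q_a:=\tfrac12\|\tilde W_a\|.$$

With $\bar\Sigma:=\max_i\|\Sigma_i\|$ and $\theta:=(k_c\overline\Gamma/\beta)^{1/2}$, define

$$p:=\frac{k_c\bar\Sigma(\bar W+2)^2}{8\sqrt\gamma}+k_{a2}(\bar W+2),\qquad \bar q:=\frac1{1+4\theta\bar\Sigma},\qquad q_\infty:=4\theta\bar\Delta+\frac{2p}{k_{a1}}.$$

**Lemma 4.** *Under Assumption 3, if $q(0)<\bar q$ and $q_\infty<\bar q$, then the solution of (10)–(11) is complete and*

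$$q(t)\le\max\{\exp(-\lambda_wt)\,q(0),\ q_\infty\},\qquad \lambda_w:=\tfrac14\min\{\beta,k_{a1}\}.$$

*Proof.* See Appendix D. ∎

## VII. Stability Analysis

### A. The theorem to be proved

Let $Z:=[s;e;r;\eta;\tilde W_c;\tilde W_a]$. The analysis in [1] uses

$$V_L:=\mathcal V(s)+\tfrac12\big(\tilde W_c^T\Gamma^{-1}\tilde W_c+\|\tilde W_a\|^2+\|y\|^2\big),$$

where $\mathcal V$ is a strict Lyapunov function for the optimal loop. It also uses class $\mathcal K$ bounds $\underline v(\|Z\|)\le V_L\le\overline v(\|Z\|)$ and a radius $\bar\chi$ such that $\|Z\|\le\bar\chi$ places $s$ and $\hat s$ in $\mathbb B$.

The estimates of $\dot V_L$ in [1] contain positive constants $\iota_1,\dots,\iota_8,\varpi_1,\dots,\varpi_4$, whose values are not specified. With $\varpi:=1+\varpi_4+\varpi_4\alpha$, they are collected in

$$M:=\begin{bmatrix}k_cc_3&-k_c\iota_6-k_{a1}&0&0&0\\0&k_{a1}+k_{a2}-k_c\iota_5&-\iota_2\varpi&-\iota_2\varpi_4-\varpi_2&-\iota_2\varpi_4\\0&0&\alpha^3&-\varpi_1\varpi&0\\0&0&0&k-\varpi_1\varpi_4&-\varpi_1\varpi_4\\0&0&0&0&\beta_1-\alpha\end{bmatrix},$$

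$$P:=\big[\,k_c\iota_8\bar\epsilon,\ \ k_c\iota_7+\iota_3+k_{a2}\bar W,\ \ \iota_4\varpi,\ \ \varpi_3+\iota_4\varpi_4,\ \ \iota_4\varpi_4\,\big].$$

Let $\bar P:=\|P\|_\infty$, $\underline M:=\lambda_{\min}\big((M+M^T)/2\big)$, and $0<\underline M_2<\underline M$. The gain conditions of [1] are

$$M+M^T\text{ is PD},\qquad \mu:=\frac{\bar P+\sqrt{\bar P^2+\iota_1^2\bar\epsilon^2}}{2\underline M_2}<\overline v^{-1}\big(\underline v(\bar\chi)\big). \tag{13}$$

Theorem 2 of [1] asserts that $s$, $\tilde W_c$, and $\tilde W_a$ are locally UUB under Assumptions 1–3, condition (13), and the hypothesis of [1, Lemma 3], namely

$$s(t),\ \hat s(t)\in\mathbb B. \tag{C}$$

### B. Boundedness of the weights

**Theorem 1.** *Let Assumption 3 hold, and let*

$$k_{a1}^2<4k_cc_3(k_{a1}+k_{a2}). \tag{14}$$

*Then there are $C,\lambda>0$ such that, from any initial weights, $\hat W:=[\hat W_c;\hat W_a]$ exists for all $t\ge0$ and satisfies*

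$$\|\hat W(t)\|\le C\big(1+\exp(-\lambda t)\|\hat W(0)\|\big).$$

*Consequently, [1, Theorem 2], with (C) assumed for all $t\ge0$, holds for every choice of the constants in (13).*

*Proof.* Center the Lyapunov function at zero instead of at the ideal weights, and let $\Theta:=\frac12\big(\hat W_c^T\Gamma^{-1}\hat W_c+\|\hat W_a\|^2\big)$. Inequality (12) with $w=0$ and the actor law (11) give

$$\frac{d}{dt}\tfrac12\hat W_c^T\Gamma^{-1}\hat W_c\le-k_cc_3\|\hat W_c\|^2-\frac{k_c}{N}\sum_i\Big(\tfrac14\hat W_a^T\Sigma_i\hat W_a+Q(z^i)\Big)\frac{\omega_i^T\hat W_c}{\rho_i},$$

$$\frac{d}{dt}\tfrac12\|\hat W_a\|^2=-(k_{a1}+k_{a2})\|\hat W_a\|^2+k_{a1}\hat W_a^T\hat W_c+\frac{k_c}{N}\sum_i\tfrac14\hat W_a^T\Sigma_i\hat W_a\frac{\omega_i^T\hat W_c}{\rho_i}.$$

The terms containing $\Sigma_i$ cancel, leaving

$$\dot\Theta\le-k_cc_3\|\hat W_c\|^2+k_{a1}\|\hat W_c\|\|\hat W_a\|-(k_{a1}+k_{a2})\|\hat W_a\|^2+\frac{k_c\max_iQ(z^i)}{2\sqrt\gamma}\|\hat W_c\|.$$

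The quadratic part is negative definite by (14), and $\Theta$ is comparable to $\|\hat W\|^2$ by Lemma 3. Hence $\dot\Theta\le-2\lambda\Theta+C'$ for some $\lambda,C'>0$. Integration gives the bound, which also excludes finite escape.

If $M+M^T$ is PD, its leading $2\times2$ minor gives

$$(k_c\iota_6+k_{a1})^2<4k_cc_3(k_{a1}+k_{a2}-k_c\iota_5),$$

which implies (14). Thus $\tilde W_c$ and $\tilde W_a$ are UUB, and $s$ is bounded by (C). ∎

### C. Confinement to the ball

Hypothesis (C) already contains the safety claim, so it is desirable to derive it. Let $\ell^*:=\min_{\|s\|\ge\chi}V^*(s)$, which is positive by Lemma 2. Let $\bar d$ be the maximum of $\|D(s,u)-D(\hat s,u)\|$ over $s,\hat s\in\mathbb B$ and over the inputs

$$u=u^*(\hat s)+\tfrac12R^{-1}G(\hat s)^Tv \tag{15}$$

with $\|v\|\le1$. This constant depends only on the plant, the cost, and $\chi$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $0<\ell_0<\ell^*$. There is $\delta>0$, depending only on the plant, the cost, $\chi$, and $\ell_0$, with the following property. If*

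$$\beta_1>\alpha,\qquad q_\infty<\bar q,\qquad \mu_0:=\bar\epsilon+2\bar\sigma q_\infty+\frac{c_\alpha\bar d}{\sqrt{k\lambda_e}}\le\delta, \tag{16}$$

*then every maximal closed-loop solution whose initial value satisfies*

$$V^*(s)\le\ell_0,\qquad \|\hat s\|<\chi,\qquad q<\bar q,\qquad 2\bar\sigma q+c_\alpha\|y\|\le\delta \tag{17}$$

*is complete and satisfies (C) and the bounds of Lemmas 1 and 4 for all $t\ge0$. In particular, $Z$ is locally UUB, and $x$ stays in a compact subset of $\mathcal X$.*

*Moreover, for each $\ell>0$ there is $\delta_\ell>0$, depending only on the plant, the cost, $\chi$, and $\ell$, such that if also $\mu_0\le\delta_\ell$, then $V^*(s(t))\le\ell$ after a time common to all these solutions.*

*Proof.* Let $E:=\bar\epsilon+2\bar\sigma q+c_\alpha\|y\|$, and suppose that $s,\hat s\in\mathbb B$. The input (8) has the form (15) with $v=\nabla\sigma(\hat s)^T\tilde W_a+\nabla\epsilon(\hat s)^T$, so $\|v\|\le\bar\epsilon+2\bar\sigma q$. The maps $\Phi^{-1}$ and $u^*$ are uniformly continuous on the compact sets $\Phi(\mathbb B)$ and $\mathbb B$. By (6), there is therefore a nondecreasing function $\varphi$, with $\varphi(0^+)=0$ and depending only on the plant, the cost, and $\chi$, such that

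$$\|s-\hat s\|+\|u-u^*(s)\|_R^2\le\varphi(E). \tag{18}$$

Let $\ell_1:=(\ell_0+\ell^*)/2$. The set $\Omega:=\{V^*\le\ell_1\}$ is compact and lies in the interior of $\mathbb B$. Choose $\delta\le\frac12$ such that

$$\varphi(2\delta)<\min\{\kappa(\ell_0),\ \ell_1-\ell_0,\ \operatorname{dist}(\Omega,\partial\mathbb B)\}.$$

Lemma 4 gives $\bar\epsilon+2\bar\sigma q\le2\delta\le1$ at all times. As long as $s\in\Omega$ and $\hat s\in\mathbb B$, it follows that $\|d\|\le\bar d$. Lemmas 1 and 4 then give

$$E(t)\le\exp(-\lambda_0t)\,\delta+\mu_0\le2\delta,\qquad \lambda_0:=\min\{\lambda_w,\lambda_e/2\}. \tag{19}$$

Suppose that there is a first time $t_1$ at which $\|\hat s\|=\chi$ or $V^*(s)=\ell_1$. Then (18) and (19) hold on $[0,t_1]$, and each possibility leads to a contradiction.

- Since $\|s-\hat s\|<\operatorname{dist}(\Omega,\partial\mathbb B)$, the estimate cannot reach $\partial\mathbb B$.
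- If $t_1\le1$, then (7) gives $V^*(s(t_1))\le\ell_0+\varphi(2\delta)<\ell_1$.
- If $t_1>1$, then Lemma 2 on $[t_1-1,t_1]$ gives $V^*(s(t_1))\le\max\{\ell_1-\kappa(\ell_0),\ell_0\}<\ell_1$.

Hence $t_1$ does not exist. All closed-loop variables remain in a fixed compact set, so the solution is complete. The set (17) contains a neighborhood of $Z=0$, because $\hat s=\Phi^{-1}\big(\Phi(s)-[e;r-\alpha e-\eta]\big)$ is continuous there. Thus $Z$ is locally UUB.

For the last claim, choose $\delta_\ell$ with $\varphi(2\delta_\ell)\le\kappa(\ell)$. By (19), $E\le2\delta_\ell$ after a common time. From then on, Lemma 2 applies on every unit interval, and $V^*\le\ell$ after at most $\lceil\ell_1/\kappa(\ell)\rceil$ further units of time. ∎

With the other gains, $\Gamma_0$, $c_1$, and $T$ fixed, $q_\infty\to4\theta\bar\Delta$ and $\mu_0\to\bar\epsilon+8\bar\sigma\theta\bar\Delta$ as $k_{a1},k\to\infty$. Therefore, if $\beta_1>\alpha$ and the approximation error is small enough, (16) holds for all large $k_{a1}$ and $k$.

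### D. Relation between the gain conditions

**Corollary 1.** *Let Assumptions 1–3 hold, let $M+M^T$ be PD, and fix $\ell_0\in(0,\ell^*)$ and the constants $\iota_j,\varpi_j$. There is $\mu^*>0$, depending on the gains only through $\alpha$, $\gamma$, and $\overline\Gamma/\underline\Gamma$, such that $\mu<\mu^*$ implies (16). Hence, if $\underline v$ is chosen small enough, the conclusion of [1, Theorem 2] follows from (13) without assuming (C).*

*Proof.* Every entry of $P$ is at most $\mu\underline M$, and every diagonal entry of $M$ is at least $\underline M$. Therefore

$$\iota_8\bar\epsilon\le c_3\mu,\qquad k_c\iota_7+k_{a2}\bar W\le(k_{a1}+k_{a2})\mu,\qquad \varpi_3\le\mu\min\{\alpha^3,k,\beta_1-\alpha\}.$$

Lemma 3 gives $\theta^2\le4\gamma\overline\Gamma/\underline\Gamma$, so $\bar q$ is bounded below. The weights exist for all time by Theorem 1, and letting $t\to\infty$ in (20) below gives $c_3\le\frac1{8\gamma}+\frac1{2\gamma}<\frac1\gamma$.

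For $\mu\le\bar W/2$, the three inequalities now bound $\bar\epsilon$, $\bar\Delta$, $p/k_{a1}$, and $(k\lambda_e)^{-1/2}$ by constant multiples of $\mu$. The same then holds for $q_\infty$ and $\mu_0$, which proves the first claim.

Multiplying $\underline v$ by a small positive factor preserves $\underline v(\|Z\|)\le V_L$ and makes $\overline v^{-1}(\underline v(\bar\chi))\le\mu^*$. The second claim then follows from Theorem 2. ∎

The same estimates give $\mu\ge\iota_7/c_3\ge\gamma\iota_7$. For fixed $\gamma$ and $\iota_7$, raising the other gains cannot make $\mu$ arbitrarily small, so (16) is the more useful design condition.

## VIII. Example

This section shows that, for some valid constants and comparison functions, Assumptions 1–3 and (13) imply neither (C) nor local ultimate boundedness.

### A. Plant and cost

Let $n=m=1$, $f=0$, $g=R=1$, and $\mathcal X=(-1,1)^2$. Then $x_i=\tanh(s_i/2)$ and

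$$\dot s_1=hs_2,\qquad \dot s_2=(1+\cosh s_2)u,\qquad h:=\cosh^2(s_1/2)\,\frac{\tanh(s_2/2)}{s_2/2}.$$

Let $s_+:=s_1+s_2$ and $U:=s_1^2+s_+^2$. The inequalities $1/\cosh\tau\le(\tanh\tau)/\tau\le1$ and $\cosh\tau\le\exp(\tau^2/2)$ give $\exp(-U)\le h\le\exp(U)$. Take the PD penalty

$$Q:=(1+\cosh s_2)^2\exp(2U)\,s_+^2-2h\exp(U)\,(s_+^2-s_1^2)\ \ge\ 2U.$$

General PD penalties are admitted in [1, footnote 1].

Direct differentiation shows that $V:=\exp(U)-1$ and its associated feedback $u^*$ satisfy (7). Every trajectory of finite cost has $\liminf_{t\to\infty}U=0$, so its cost is $V(s(0))+\int_0^\infty|u-u^*|^2dt$. The feedback $u^*$ gives complete trajectories of finite cost. Hence $V=V^*$, and Assumptions 1 and 2 hold.

### B. Basis and gains

Take $\chi=2$, $\gamma=1$, $\sigma=s_1^2$, and the single point $z^1=[1;-1]$. Then $u\equiv0$, $\Sigma_1=0$, and $\omega_1$ is a nonzero constant. Assumption 3 holds with $c_1=\omega_1^2/\rho_1^2$. Take $W:=-Q(z^1)/\omega_1$, so that $\Delta_1(W)=0$. For a large parameter $\Lambda$, set

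$$k_c=\Lambda,\quad \beta=\Lambda c_1,\quad \Gamma_0=1,\quad k_{a1}=\Lambda c_3,\quad k_{a2}=1,\quad \alpha^3=k=\beta_1-\alpha=\Lambda.$$

Then $\Gamma\equiv1$, and $c_3=\frac12(c_1+\omega_1^2/\rho_1)$ does not depend on $\Lambda$.

Take $\mathcal V=V^*$. On $\mathbb B$, equations (7), (11), and (12) and Lipschitz continuity of $D(\cdot,0)$ give $\dot{\mathcal V}=-Q+|u^*|^2$, $|d|\le\varpi_1\|s-\hat s\|$, and

$$\frac{d}{dt}\tfrac12\big(\tilde W_c^2+\tilde W_a^2\big)\le-k_cc_3\tilde W_c^2-(k_{a1}+k_{a2})\tilde W_a^2+k_{a1}|\tilde W_c||\tilde W_a|+k_{a2}\bar W|\tilde W_a|.$$

The three derivative estimates in [1, (30), (32), and Lemma 3] therefore hold with $\iota_1=\max_{\mathbb B}|u^*|^2/\bar\epsilon$, with fixed Lipschitz constants $\varpi_1,\varpi_4$, and with *any* positive values of $\iota_2,\dots,\iota_8,\varpi_2,\varpi_3$. Set each of the latter to $1/\Lambda$.

As $\Lambda\to\infty$, the vector $P$ stays bounded, and $(M+M^T)/(2\Lambda)$ tends to the PD matrix

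$$\operatorname{diag}\left(c_3\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix},\ I_3\right).$$

With $\underline M_2=\underline M/2$, this gives $\mu=O(\Lambda^{-1})$. The choices

$$\underline v(\tau)=\tau^2/3,\qquad \overline v(\tau)=\exp(3\tau^2)-1+\alpha^2\tau^2,\qquad \bar\chi=\frac{\chi}{2+\varpi_4(3+\alpha)}$$

are valid, and they make $\overline v^{-1}(\underline v(\bar\chi))$ of order $\alpha^{-2}=\Lambda^{-2/3}$. Thus (13) holds for large $\Lambda$.

Nevertheless, $x_1(t)=x_1(0)+t\,x_2(0)$. Whenever $x_2(0)\ne0$, however small, $x$ reaches the boundary of $\mathcal X$ and $s$ escapes in finite time.

The gap in [1] occurs where the bound on $\dot V_L$ is declared negative for $\|Z\|>\mu$. The constant $\mu$ is computed from the estimation errors alone, whereas $Z$ also contains $s$. One could instead enlarge $\mu$ until that bound is negative, which makes decrease of $V_L$ the hypothesis. That is a different sufficient condition from (16), and neither is claimed here to contain the other.

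## IX. Conclusion

The learner in [1] runs independently of the plant, and this suffices to prove the main theorem of [1] in a few lines. Under Assumptions 1–3, the gain condition (16), and the initial condition (17), three separate estimates also establish the confinement that the theorem assumes.

The confinement result is local and requires an exact model and the rank condition. Its threshold $\delta$ comes from a compactness argument and is not computed.

## References

[1] S. M. N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, "Safety aware model-based reinforcement learning for optimal control of a class of output-feedback nonlinear systems," arXiv:2110.00271, 2021.

[2] K. Graichen and N. Petit, "Incorporating a class of constraints into the dynamics of optimal control problems," *Optim. Control Appl. Methods*, vol. 30, 2009.

[3] Y. Yang, K. G. Vamvoudakis, H. Modares, W. He, Y.-X. Yin, and D. Wunsch, "Safety-aware reinforcement learning framework with an actor-critic-barrier structure," in *Proc. Am. Control Conf.*, 2019, pp. 2352–2358.

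[4] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," *Automatica*, vol. 74, pp. 247–258, 2016.

[5] R. Self, M. Harlan, and R. Kamalapurkar, "Output-feedback online optimal control for a class of nonlinear systems," arXiv:1903.02078, 2019.

[6] S. M. N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, "Safe controller for output feedback linear systems using model-based reinforcement learning," arXiv:2204.01409, 2022.

[7] T. E. Ogri, M. Qureshi, Z. I. Bell, W. A. Makumi, and R. Kamalapurkar, "Safe output-feedback adaptive optimal control of affine nonlinear systems," arXiv:2510.20081, 2025.

[8] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[9] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, "A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems," *Automatica*, vol. 32, 1996.

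[10] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528, 2020.

[11] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *J. Optim. Theory Appl.*, vol. 57, 1988.

[12] A. Teel and L. Praly, "Global stabilizability and observability imply semi-global stabilizability by output feedback," *Syst. Control Lett.*, vol. 22, 1994.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[14] D. Liberzon, *Calculus of Variations and Optimal Control Theory: A Concise Introduction*. Princeton University Press, 2012.

## Appendix

### A. Proof of Lemma 1

Equations (3) and (4) give $\ddot e=d-\alpha^2e+(k+\alpha+\beta_1)\eta$. Together with (5), this yields

$$\dot y=\begin{bmatrix}-\alpha I&\alpha I&-\alpha I\\-\alpha I&-kI&(k+\alpha)I\\\alpha I&-(k+\alpha)I&-(\beta_1-\alpha)I\end{bmatrix}y+\begin{bmatrix}0\\d\\0\end{bmatrix}.$$

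The off-diagonal part is skew-symmetric, and $2r^Td\le k\|r\|^2+\bar d^2/k$. Hence $\frac{d}{dt}\|y\|^2\le-\lambda_e\|y\|^2+\bar d^2/k$. Integrating and taking square roots gives the claim. ∎

### B. Proof of Lemma 2

If $V^*(s^0)=0$, then the optimal trajectory from $s^0$ has $u=0$ almost everywhere and $Q\equiv0$. Assumption 1 gives $s^0=0$. Along any optimal trajectory, $V^*$ is at most the remaining cost, which tends to zero. Thus $\inf V^*=0$. The infimum is attained by radial unboundedness, so $V^*(0)=0$ and $V^*$ is PD.

Suppose that the second claim fails for some $\ell$. Then for each $j\ge1$ there is a solution $s^j:[0,1]\to\mathbb B$, with input $u^j$, such that

$$\|u^j-u^*(s^j)\|_R^2\le1/j,\qquad V^*(s^j(1))>\max\{V^*(s^j(0))-1/j,\ \ell\}.$$

Integrating (7) gives $\int_0^1\big(Q(s^j)+\|u^j\|_R^2\big)dt\le2/j$.

The inputs are uniformly bounded, so the $s^j$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Since $u^j\to0$ in $L^2$, passing to the limit in the integral form of (2) shows that the limit solves (2) with $u=0$. Moreover, $Q$ vanishes along it. By Assumption 1 the limit is zero, which contradicts $V^*(s^j(1))>\ell$. ∎

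### C. Proof of Lemma 3

By (10), $\frac{d}{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+k_cS$, so

$$\Gamma^{-1}(t)=\exp(-\beta t)\,\Gamma_0^{-1}+k_c\int_0^t\exp(-\beta(t-\tau))\,S(\tau)\,d\tau. \tag{20}$$

The right side is PD, so $\Gamma$ never becomes singular. Since $0\le S\le I/(4\gamma)$, (20) gives $\Gamma^{-1}\le I/\underline\Gamma$.

For $t\le T$, the first term of (20) is at least $I/\overline\Gamma$. For $t\ge T$, Assumption 3 bounds $\Gamma^{-1}(t)$ below by a convex combination of $\Gamma^{-1}(T)$ and $(k_cc_1/\beta)I$. Hence $\Gamma^{-1}\ge I/\overline\Gamma$ throughout.

Finally, (9) and (10) give

$$\frac{d}{dt}\,\xi^T\Gamma^{-1}\xi=-\beta\,\xi^T\Gamma^{-1}\xi+\frac{k_c}{N}\sum_i\left(\frac{2\omega_i^T\xi\,\big(\zeta_i(w)-\omega_i^T\xi\big)}{\rho_i}+\frac{(\omega_i^T\xi)^2}{\rho_i^2}\right),$$

and (12) follows from $\rho_i\ge1$. ∎

### D. Proof of Lemma 4

Consider a time at which $q_\infty\le q\le\bar q$.

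By (9), $\theta|\zeta_i(W)|\le\theta\bar\Sigma q^2+\theta\bar\Delta\le q/2$. Since $2\zeta\tau-\tau^2\le\zeta^2$ for all real $\zeta$ and $\tau$, inequality (12) with $w=W$ gives

$$\frac{d}{dt}q_c^2\le-\beta q_c^2+\beta\theta^2\max_i\zeta_i(W)^2\le-\beta q_c^2+\beta q^2/4.$$

Thus $\dot q_c\le-\beta q/4$ if $q_c=q$.

Since $q\le1$, both weight vectors have norm at most $\bar W+2$. By (11), $\dot{\tilde W}_a=k_{a1}(\tilde W_c-\tilde W_a)+\psi$ with $\|\psi\|\le p\le k_{a1}q/2$. If $q_a=q$, then $\|\tilde W_a\|=2q$ and $\|\tilde W_c\|\le q$, so

$$\dot q_a\le\tfrac12(-k_{a1}q+p)\le-k_{a1}q/4.$$

The right derivative of $q=\max\{q_c,q_a\}$ is therefore at most $-\lambda_wq$ whenever $q\in[q_\infty,\bar q]$. It follows that $q$ cannot rise through any level in this interval, and that it decays at rate $\lambda_w$ while above $q_\infty$. This proves the bound, which together with Lemma 3 excludes finite escape. ∎
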